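# Sure screening for ultrahigh-dimensional Gaussian classification with arbitrary latent factors via linear projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latent factors can hide the features of Fisher's discriminant direction from marginal screening. We study Gaussian discriminant analysis with class probabilities bounded away from zero. The unknown covariance is the sum of a factor part of rank $r$ and an idiosyncratic part with a well-conditioned correlation matrix; the loadings and the idiosyncratic variances are arbitrary. A procedure made of $O(p)$ convex programs identifies the active set exactly from $O((\kappa^{-2}+r^2)\log p)$ observations, where $\kappa$ is the smallest absolute partial correlation between an active feature and the label. The first term is statistically necessary. The exponent of $r$ cannot be lowered in polynomial time if negative-spike sparse PCA is as hard as conjectured. Without a signal condition, an $s$-sparse direction is estimated at the rate $(s+r)\log p/n$ once $n\gtrsim(s+r^2)\log p$; the previous polynomial-time bound, for regression, was quadratic in $s$. When a fixed number of eigenvalues may also be arbitrarily small, the known sample size $s^4\log p$ is reduced to $s^2\log p$. The results extend to linear, logistic and probit models with Gaussian features.

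**Keywords:** ultrahigh-dimensional data; linear projection; latent factor; semidefinite programming; sure screening property

**Mathematics Subject Classification:** 62H30, 62H25, 62J07

## 1. Introduction

In gene expression and proteomic studies, the number $p$ of features may be exponentially large in a power of the sample size $n$. Linear discriminant analysis (LDA) can be applied to such data only after most features are discarded. The features to keep are those with nonzero coefficients in Fisher's direction. They are hard to recognize when the measurements share unobserved sources of variation, since a combination that cancels these sources may separate the classes even though none of its members does.

Following Fan and Lv [1], many screening indexes examine one feature at a time. Fan and Fan [2] used the two-sample $t$ statistic, and Mai and Zou [3] used the Kolmogorov–Smirnov statistic. Barut et al. [4] adjusted each feature for a set of variables given in advance. Lai et al. [5] derived an index from Fisher's criterion itself. They fixed one active feature, which we call an anchor, and differentiated the criterion at the projection onto that feature. The sure screening theorems for these methods assume that the population index of every active feature is large. A single latent factor can make this assumption false, as Example 1 shows.

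Other methods take the dependence into account. Kolar and Liu [6] and Cai and Zhang [7] obtained optimal rates for sparse LDA, with eigenvalue conditions for their efficient procedures. Wang [8] and Fan et al. [9] estimated the factors and removed them, which requires factors strong enough to be estimated. Kelner et al. [10] obtained the closest result to ours. For linear regression with $r$ arbitrary factors and $s$ active features, they learned a rescaling under which the Lasso has prediction error of order $(s^2+r)\log p/n$. For a covariance with $r$ outlying eigenvalues, large or small, their bound is $(s^4+s^2r)\log p/n$. They, and independently Buhai et al. [11], gave evidence that efficient methods need about $s^2$ observations. Viewed as a factor model, however, the hard instance has about $s$ factors. These results leave open the cost of a few arbitrary factors, and the signal strength needed to retain every active feature.

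In this paper, we learn from the data both the anchors and a linear projection for each feature. First, in Gaussian LDA with $r$ factors and well-conditioned idiosyncratic correlations, the resulting index separates the active from the inactive features when $n\gtrsim(\kappa^{-2}+r^2)\log p$. Thus the factors add to the sample size needed for independent features and do not multiply it. Second, the quadratic cost of estimation falls on the number of factors instead of the sparsity, and the fourth power for outlying eigenvalues becomes a square. Third, we give lower bounds for both terms of the sample size, the second conditional on the hardness of negative-spike sparse PCA.

Section 2 describes the procedure and states its properties. Section 3 gives two examples and a comparison of rates, and Section 4 concludes. The proofs are in the Appendix.

## 2. Linear projection screening with latent factors

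Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^p$ and $p\ge2$. Define

$$
\beta=\mathrm{Cov}(\mathbf X)^{-1}\mathrm{Cov}(\mathbf X,Y),\qquad Z=\beta^\top(\mathbf X-E\mathbf X),\qquad \varepsilon=Y-EY-Z,
$$

and suppose $\sigma^2=\mathrm{Var}(\varepsilon)>0$. The active set is $\mathcal A=\{k:\beta_k\ne0\}$, and $s=|\mathcal A|\ge1$. We consider two models, with a fixed constant $L$ and an unknown positive definite matrix $\Sigma$.

- **Model I (LDA).** $P(Y=j)=\pi_j\ge1/L$ and $\mathbf X\mid Y=j\sim N(\mu_j,\Sigma)$ for $j=1,2$.
- **Model II (single index).** $\mathbf X\sim N(\mu,\Sigma)$, $Y$ is independent of $\mathbf X$ given $Z$, and the sub-Gaussian norm of $\varepsilon$ is at most $L\sigma$.

Write $\Omega=\Sigma^{-1}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. In Model I, with $\Delta^2=(\mu_2-\mu_1)^\top\Omega(\mu_2-\mu_1)$, the Sherman–Morrison formula gives

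$$
\beta=\sigma^2\Omega(\mu_2-\mu_1),\qquad \sigma^{-2}=(\pi_1\pi_2)^{-1}+\Delta^2. \tag{2.1}
$$

Hence $\beta$ is Fisher's direction. Model II contains Gaussian linear regression. It also contains logistic and probit models with class probabilities bounded away from zero. There $\beta$ is proportional to the model coefficients [12], and the condition on $\varepsilon$ holds because a binary variable has squared correlation at most $2/\pi$ with a Gaussian one.

### 2.1. Screening method

Split the sample into two halves of size $N+1$, where $N=\lfloor n/2\rfloor-1$, and put

$$\delta=\sqrt{\log p/N}.$$

Within either half, center the data and express them in an orthonormal basis of the centered vectors. This gives an $N\times p$ matrix $X$ with columns $x_j$, and a vector $y$. On $\mathbb R^N$ we use $\langle u,u'\rangle=u^\top u'/N$ and $|u|^2=\langle u,u\rangle$. For $w,v\in\mathbb R^p$, the entrywise product is written $wv$.

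The procedure uses the number $\alpha$ from Condition C1 below and constants $C_1,\ldots,C_5$. Unless stated otherwise, $\eta=C_1\delta$. Steps 1 and 2 use the first half, and Step 3 uses the second.

**Step 1 (weights).** For $S\subset\{1,\ldots,p\}$, let $G^S$ be the Gram matrix of the residuals of $x_j$, $j\notin S$, after projection on the columns in $S$. Define

$$
\mathcal D(S)=\Big\{d\in[0,\infty)^{S^c}:\ G^S+\Xi\succeq\mathrm{diag}(d)\ \text{ for some symmetric }\Xi\text{ with }|\Xi_{jk}|\le\eta\sqrt{d_jd_k}\Big\}. \tag{2.2}
$$

This set is convex, and it is compact for $\eta<1$. If $d\in\mathcal D(S)$ and $w=\sqrt d$ is extended by zero on $S$, then

$$
\|wv\|_2^2\le|Xv|^2+\eta\|wv\|_1^2\qquad\text{for all }v\in\mathbb R^p. \tag{2.3}
$$

For each $j$, compute $\bar d_j=\max\{d_j:d\in\mathcal D(\emptyset)\}$. These maxima need not be attained together, so we look for one feasible vector that comes close to most of them. Let $d^S$ maximize

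$$
\sum_{j\notin S}\min\{1,\,16\alpha d_j/\bar d_j\}\quad\text{subject to}\quad d\in\mathcal D(S),\ \ d_j\le\bar d_j, \tag{2.4}
$$

with $0/0=1$. Put $w^S=\sqrt{d^S}$, extended by zero on $S$.

**Step 2 (anchors).** Let $\lambda=C_2\delta$, $\tau=C_3\delta$, $S_0=\emptyset$ and $T=\lceil\log_2p\rceil$. For $i=0,\ldots,T$, compute

$$
b^{(i)}\in\arg\min_b\big\{|y-Xb|+\lambda\|w^{S_i}b\|_1\big\}, \tag{2.5}
$$

and set

$$
\hat\sigma_i=|y-Xb^{(i)}|,\qquad S_{i+1}=\big\{j:\bar d_j^{1/2}|b^{(i)}_j|\ge\tau\hat\sigma_i\big\}.
$$

The estimated direction is $\hat\beta=b^{(0)}$, and the anchors are $S_T\cup S_{T+1}$. Let $\tilde w$ equal zero on the anchors and $w^{S_T}$ elsewhere.

**Step 3 (projection scores).** For each $k$, let $q_k\in\mathbb R^p$ maximize

$$
\langle Xq,x_k\rangle\quad\text{subject to}\quad|Xq|\le1,\quad|\langle Xq,x_j\rangle|\le C_4\delta\tilde w_j\ \ (j\ne k). \tag{2.6}
$$

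The screening index and the estimated active set are

$$
\hat\omega_k=\langle Xq_k,y\rangle,\qquad\hat{\mathcal A}=\{k:|\hat\omega_k|\ge C_5\delta\hat\sigma_T\}. \tag{2.7}
$$

For a binary label, $\hat\omega_k$ is proportional to the difference of the class means along $q_k$. The index of [5] is also proportional to such a difference, along a direction supported on $\{1,k\}$.

The procedure consists of $O(p)$ semidefinite and second-order cone programs of polynomial size. We use "polynomial time" in this sense and treat the programs as solved exactly. Ties are broken by a fixed rule that uses only the inner products and weights defining the program.

Learning Lasso weights without the response is the idea of Kelner et al. [10]. Their rescaling controls the largest weighted coordinate, whereas (2.3) controls the Euclidean norm. For fixed $d$, the constraint in (2.2) is a dual form of the sparse eigenvalue relaxation of d'Aspremont et al. [13]. Step 2 combines the square-root Lasso [14] with multistage relaxation [15], and Step 3 follows the debiasing projections of [16, 17]. The main new ingredient is the choice of weights in (2.4), together with its analysis uniformly over $S$.

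### 2.2. Sure screening property

Let $r\ge1$ be an integer and let $\alpha\ge1$. We use the following conditions.

- **C1.** For some positive diagonal matrix $D=\mathrm{diag}(D_j)$, all eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$ are at least $1$, and at most $r$ of them exceed $\alpha$.
- **C1′.** For some positive diagonal matrix $D$, at most $r$ eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$ lie outside $[1,\alpha]$.
- **C2.** For each $k\in\mathcal A$, the partial correlation of $X_k$ and $Y$, after linear regression on all other features, is at least $\kappa>0$ in absolute value.

The matrix $D$ is unknown. Condition C1 holds whenever $\Sigma=\Psi+\Lambda\Lambda^\top$, where $\Lambda$ is any $p\times r$ matrix and the correlation matrix of $\Psi$ has condition number at most $\alpha$. Condition C2 requires each active feature to contribute to the full model. It places no restriction on marginal effects.

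In Theorems 1 and 2, $C_0,\ldots,C_5$ and $C$ are suitable constants depending only on $\alpha$ and $L$.

**Theorem 1.** *(Sure Screening Property) Assume Model I or II and Conditions C1 and C2. If*

$$n\ge C_0(\kappa^{-2}+s+r^2)\log p, \tag{2.8}$$

*then $P(\hat{\mathcal A}=\mathcal A)\ge1-p^{-3}$. In Model I, the term $s$ can be omitted from (2.8).*

**Theorem 2.** *(Accuracy of the Projection) Assume Model I or II. Each of the following bounds holds with probability at least $1-p^{-3}$.*

*(i) Under C1, if $n\ge C_0(s+r^2)\log p$, then*
$$\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2\,\frac{(s+r)\log p}{n}.$$

*(ii) Under C1′, if $\eta=1/\{169(s+r)\}$ and $n\ge C_0(s+r)^2\log p$, then*
$$\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2\,\frac{r(s+r)\log p}{n}.$$

The *negative-spike problem* of sparsity $k$ is to test $N(0,I_{p+1})$ against $N(0,(I_{p+1}+\xi\xi^\top)^{-1})$, where $\xi\in\{0,\pm1\}^{p+1}$ is unknown and has $k$ nonzero entries.

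**Theorem 3.** *(Lower Bounds) Consider Model I with $\pi_1=\pi_2=1/2$.*

*(i) Let $0<\kappa<1$. Suppose a rule retains at most $d_n$ features and contains $\mathcal A$ with probability at least $1/2$ whenever $\Sigma=I$, $s=1$ and C2 holds. Then*
$$n\ge(\kappa^{-2}-1)\log\{p/(4d_n)\}.$$

*(ii) Let $3\le k\le p+1$. Suppose a rule retains at most $n/20$ features and contains $\mathcal A$ with probability at least $1-\epsilon$ whenever $s=k-1$, C2 holds with $\kappa=1/3$, and C1 holds with $\alpha=1$ and $r=k-2$. Then $p+1$ calls to the rule and polynomial additional work solve the negative-spike problem from $2n$ observations, with total error probability at most $\epsilon+Cpe^{-cn}$ for absolute constants $C,c>0$. The same is true with C1 replaced by C1′ with $\alpha=r=1$.*

**Remark 1.** *Theorems 1 and 2(i) need no knowledge of $s$, $r$ or $\kappa$. In Theorem 1 every active feature outranks every inactive one, so the minimum model size is $s$. In Model I, (2.1) and Theorem 2(i) give*

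$$
\Delta^2-\frac{\{\hat\beta^\top(\mu_2-\mu_1)\}^2}{\hat\beta^\top\Sigma\hat\beta}\le\sigma^{-4}\|\hat\beta-\beta\|_\Sigma^2\le C(1+\Delta^2)\frac{(s+r)\log p}{n},
$$

*where the ratio is read as zero if $\hat\beta=0$. This bounds the loss in Fisher's criterion without any signal condition.*

**Remark 2.** *Negative-spike sparse PCA is conjectured to need about $k^2$ observations in polynomial time; see the low-degree evidence in [10, 11]. Suppose that, for every fixed $\gamma>0$, no polynomial-time test solves the above problem from $O(k^{2-\gamma}\log p)$ observations. Then $r^2$ in (2.8) cannot be replaced by $r^{2-\gamma}$. For $r=1$, the exponent of $s$ in the sample size of Theorem 2(ii) cannot be lowered either, as noted after the proof of Theorem 3. Only these two optimality statements are conditional.*

## 3. Examples

**Example 1 (One factor):** Let $t=\pm1$ code two equally likely classes, and let $f,\zeta_1,\ldots,\zeta_p$ be independent standard normal variables, independent of $t$. For $\rho>0$, put

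$$
X_1=\zeta_1+t,\quad X_2=f+\rho(\zeta_2+t),\quad X_3=f+\rho(\zeta_3-t),\quad X_k=\zeta_k\ \ (k\ge4).
$$

Then $\mathcal A=\{1,2,3\}$, C1 holds with $\alpha=r=1$, and C2 holds with $\kappa=1/2$. By Theorem 1, $O(\log p)$ observations suffice uniformly in $\rho$.

As $\rho\to0$, the law of $(X_1,X_2,X_4,Y)$ converges in total variation to a law under which $X_2$ and $X_4$ are exchangeable. Hence, for any fixed $n$, no common index computed from $(X_1,X_k,Y)$ can reliably rank $X_2$ above $X_4$ for all $\rho$. This covers the marginal indexes and the index of [5] with the correct anchor $X_1$.

**Example 2 (Logistic and probit models):** The simulations in [5] use Gaussian features with autoregressive correlations $\rho^{|i-j|}$. Their correlation matrix has condition number at most $\alpha=\{(1+\rho)/(1-\rho)\}^2$. Give these features arbitrary variances and add $r$ independent Gaussian factors with arbitrary loadings. Condition C1 still holds with the same $\alpha$, although the condition number of the new correlation matrix is unbounded. Theorems 1 and 2(i) therefore apply under their remaining assumptions.

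Table 1 compares Theorem 2 with [10] for linear regression and bounded $\alpha$.

**Table 1.** Sample size in units of $\log p$, and squared error in units of $\sigma^2\log p/n$.

| Covariance | Sample size in [10] | Error in [10] | Sample size here | Error here |
|---|---|---|---|---|
| $r$ factors | $s^2+r$ | $s^2+r$ | $s+r^2$ | $s+r$ |
| $r$ outlying eigenvalues | $s^4+s^2r$ | $s^4+s^2r$ | $(s+r)^2$ | $r(s+r)$ |

With at most $\sqrt s$ factors, both of our bounds have the order achieved by best subset selection. With more than $s$ factors, the sample size in [10] is the smaller one.

## 4. Conclusions

For Gaussian LDA with $r$ arbitrary factors and well-conditioned idiosyncratic correlations, linear projection scores recover the support of Fisher's direction from $O((\kappa^{-2}+r^2)\log p)$ observations. No marginal signal condition or known anchor is needed, and the factors are never estimated. The results are theoretical. The constants have not been calibrated, no simulations are reported, and the semidefinite programs cost far more than marginal screening. Whether the same sample size can be reached in time nearly linear in $p$ is not settled here.

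## Appendix: Technical proofs

In the lemmas, the sample size condition of the theorem being proved is in force. The constants $C_1,\ldots,C_5$ are chosen in this order, and $C_0$ is chosen last. Generic constants $c,C$ do not depend on $C_0$. Thus $\delta r$ and $\delta\sqrt s$ can be made as small as needed. The same is true of $\delta/\kappa$ in Theorem 1 and of $\delta(s+r)$ in Theorem 2(ii).

"With high probability" means with failure probability at most $p^{-10}$. Fewer than $2^7$ such events are intersected.

Besides Bernstein's inequality, we use two standard facts [18].

- **(F1)** Let $e$ be uniform on a centered sphere in a subspace of $\mathbb R^N$ of dimension at least $N/2$, and let $\Pi$ be a fixed orthogonal projection of rank $h$. Then $|\Pi e|\le C\delta\sqrt h\,|e|$ with probability at least $1-p^{-30}$.
- **(F2)** Let $\Gamma$ be an $m\times p$ standard Gaussian matrix, $g\sim N(0,I_p)$, and $\mathcal T$ a set of unit vectors. With probability at least $1-2e^{-t^2}$,
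$$\sup_{x\in\mathcal T}\big|\|\Gamma x\|_2-\sqrt m\big|\le C\Big(E\sup_{x\in\mathcal T}|g^\top x|+t\Big).$$

In either half, $X=M+X_0$. Here $X_0$ has independent $N(0,\Sigma)$ rows, and the independent matrix $M$ contains the centered class means. The rank of $M$ is at most one, and $M=0$ in Model II.

Truncating the eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$ at $\alpha$ gives $\Sigma=\Psi+\Lambda\Lambda^\top$, with $0\prec\Psi\preceq\alpha D$ and $\mathrm{rank}\,\Lambda\le r$. Under C1, also $\Psi\succeq D$. On an enlarged probability space, we can therefore write

$$X=F+R,\qquad\mathrm{rank}\,F\le r+1\le2r,$$

where $R$ is independent of $F$ and has independent $N(0,\Psi)$ rows.

We also record that C2 implies

$$|\beta_k|\ge\kappa\sigma\sqrt{\Omega_{kk}},\qquad k\in\mathcal A. \tag{A.1}$$

Indeed, the squared partial correlation is $1-\sigma^2/\sigma_{-k}^2$, where $\sigma_{-k}^2$ is the residual variance without feature $k$. In Model II, $\sigma_{-k}^2=\sigma^2+\beta_k^2/\Omega_{kk}$. In Model I, removing feature $k$ lowers $\Delta^2$ by $\beta_k^2/(\sigma^4\Omega_{kk})$, so by (2.1) the squared partial correlation equals $\beta_k^2/(\sigma^2\Omega_{kk})$.

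**Lemma 1.** *Without changing the law of the output, we may assume in each half that $y=aX\beta+e$, where, given $X$, its latent components, $a$ and $|e|$, the vector $e$ is uniform on a sphere in $(X\beta)^\perp$. With high probability,*

$$|a-1|\,\|\beta\|_\Sigma\le C\delta\sigma,\qquad\sigma/2\le|e|\le2\sigma.$$

*Under the assumptions of Theorem 1, this implies $1/2\le a\le2$.*

*Proof.* In both models,

$$\mathbf X-E\mathbf X=\frac{\Sigma\beta}{\|\beta\|_\Sigma^2}Z+\mathbf W,$$

where $\mathbf W$ is centered Gaussian and independent of $(Z,Y)$. In Model I this uses the fact that $\mu_2-\mu_1$ is proportional to $\Sigma\beta$. Put $z=X\beta$. Given $(z,y)$, the law of $X$ is then invariant under orthogonal maps that fix $z$.

Let $O$ be a uniformly random such map, drawn independently of everything else given $z$. The pair $(X,Oy)$ has the same inner products as $(O^\top X,y)$, which has the law of $(X,y)$. The procedure uses only inner products, so we may replace $y$ by $Oy$. This gives the representation with $a=\langle z,y\rangle/|z|^2$.

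The variables $Z$ and $\varepsilon$ are uncorrelated, and each has sub-Gaussian norm at most $C$ times its standard deviation. In Model I this holds because each is a linear combination of the centered label and an independent Gaussian variable. By Bernstein's inequality, their standardized sample covariance matrix is within $C\delta$ of the identity. Hence $|a-1|\,\mathrm{sd}(Z)\le C\delta\sigma$ and $\big||e|-\sigma\big|\le C\delta\sigma$. Finally, $\mathrm{sd}(Z)\ge\|\beta\|_\Sigma\ge|\beta_k|/\sqrt{\Omega_{kk}}$, and (A.1) gives the last claim. $\square$

In the first half, let $b^\circ$ be the least squares estimator supported on $\mathcal A$. Put $e^\circ=y-Xb^\circ$ and $\sigma^\circ=|e^\circ|$.

**Lemma 2.** *Under C1 or C1′, the following hold with high probability.*

*(a) $|Rv|^2\le2\alpha\|D^{1/2}v\|_2^2$ for all $v$ with at most $4r$ nonzero entries.*

*(b) For every $U$ with $|U|\le c\delta^{-2}$ and every $v$,*
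$$\|v\|_\Sigma\le C|Xv|+C\delta\|D^{1/2}v_{U^c}\|_1.$$

*(c) $\sigma/3\le\sigma^\circ\le2\sigma$, $\|b^\circ-\beta\|_\Sigma\le C\sigma\delta\sqrt s$, and $|b_k^\circ-a\beta_k|\le C\sigma\delta\sqrt{\Omega_{kk}}$ for $k\in\mathcal A$.*

*(d) For any one set $U$ determined by $X$, and every $v$,*
$$|\langle e^\circ,Xv\rangle|\le C\sigma^\circ\delta\Big\{\sqrt{r+|U|}\,|Xv|+\|D^{1/2}v_{(\mathcal A\cup U)^c}\|_1\Big\}.$$

*Proof.* Part (a) follows from (F2) and a union bound over supports.

For (b), let $\Psi^U$ be the conditional covariance of a $N(0,\Psi)$ vector given its coordinates in $U$. It vanishes on $U$ and has diagonal entries at most $\alpha D_j$. Moreover, $\Sigma-\Psi^U$ is positive semidefinite of rank at most $r+|U|$. Therefore the set

$$\mathcal T=\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \delta\|D^{1/2}v_{U^c}\|_1\le c'\}$$

satisfies

$$E\sup_{x\in\mathcal T}|g^\top x|\le\sqrt{r+|U|}+c'\delta^{-1}\sqrt{2\alpha\log(2p)}.$$

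For small $c,c'$, this is a small multiple of $\sqrt N$. Project out the column space of $M$ and apply (F2). With probability at least $1-2e^{-c''N}$, where $c''$ is absolute, we have $|Xv|\ge1/2$ for all $v$ in the definition of $\mathcal T$. Homogeneity gives (b) for this $U$. A union bound covers all $U$ when $c$ is small.

For (c), part (b) with $U=\mathcal A$ shows that the Gram matrix $G_{\mathcal A}$ of $X_{\mathcal A}$ satisfies $G_{\mathcal A}\succeq c\Sigma_{\mathcal A\mathcal A}$. Hence $(G_{\mathcal A}^{-1})_{kk}\le C\Omega_{kk}$. The vector $X(b^\circ-a\beta)$ is the projection of $e$ on the span of $X_{\mathcal A}$. Also, $b_k^\circ-a\beta_k$ is the inner product of $e$ with a vector determined by $X$, of squared norm $(G_{\mathcal A}^{-1})_{kk}$. Now apply (F1) and Lemma 1.

For (d), let $\Pi$ project on the span of $F$ and $X_{\mathcal A\cup U}$. Then

$$\langle e^\circ,Xv\rangle=\langle\Pi e^\circ,Xv\rangle+\sum_{j\notin\mathcal A\cup U}v_j\langle e^\circ,(I-\Pi)R_j\rangle.$$

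Given $X$ and $F$, the direction of $e^\circ$ is uniform in the orthogonal complement of $X_{\mathcal A}$. On that subspace, $\Pi$ has rank at most $2r+|U|$. Apply (F1) to each term, using $|R_j|^2\le2\alpha D_j$ from (a). $\square$

The next lemma shows that Step 1 finds the unknown scales $D_j$, up to constants, outside a small set.

**Lemma 3.** *Suppose that Lemma 2(a) holds and $8r\eta\le1$.*

*(a) The set $H=\{j:\bar d_j>8\alpha D_j\}$ has fewer than $4r$ elements.*

*(b) Suppose that $\bar d_j\ge D_j/2$ outside a set $J$, and that $\mathcal D(S)$ contains a vector $d\le\bar d$ with $d_j=D_j/2$ outside $S\cup J$. Then*
$$U(S)=\{j:(w_j^S)^2<D_j/(64\alpha)\}$$
*satisfies $|U(S)\setminus S|\le8r+3|J|$.*

*Proof.* Suppose $B\subset H$ has $4r$ elements. For $v$ supported on $B$, use the coordinates $u_k=\bar d_k^{1/2}v_k$. The equation $Fv=0$ defines a subspace of dimension at least $2r$. Its orthogonal projector $\Pi$ in these coordinates has a diagonal entry $\Pi_{jj}\ge1/2$. Take $u$ to be the $j$th column of $\Pi$. Then $\|u\|_2^2=\Pi_{jj}\le2u_j^2$ and $Xv=Rv$.

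Choose $d\in\mathcal D(\emptyset)$ with $d_j=\bar d_j$. By (2.3) and the Cauchy–Schwarz inequality, $(1-4r\eta)\sum_kd_kv_k^2\le|Xv|^2$. Therefore

$$u_j^2\le2|Rv|^2\le4\alpha\sum_{k\in B}D_kv_k^2<\tfrac12\|u\|_2^2\le u_j^2,$$

a contradiction. This proves (a).

For (b), the given vector makes every summand of (2.4) outside $H\cup J$ equal to one. The maximum is thus at least $|S^c|-4r-|J|$, and at most $8r+2|J|$ summands at the maximizer are below $1/2$. Every other $j\notin S\cup J$ has $d_j^S\ge\bar d_j/(32\alpha)\ge D_j/(64\alpha)$. $\square$

The sets $S_i$ depend on the data, so feasible vectors are needed for all of them at once. We allow a number of exceptions proportional to the symmetric difference $S\triangle\mathcal A$.

**Lemma 4.** *Under C1, with $\eta=C_1\delta$, the following hold with high probability. First, $\bar d_j\ge D_j/2$ for all $j$. Second, every $S$ with $|S\triangle\mathcal A|\le s+13r$ satisfies the hypothesis of Lemma 3(b) for some $J$ with $|J|\le2|S\triangle\mathcal A|$.*

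*Proof.* Condition on $F$. All sets below have at most $N/4$ elements. For such a set $B$, let $W^B$ be the Gram matrix of the columns of $R$ after the span of $F$ and $R_B$ is projected out. Given $R_B$, the matrix $NW^B$ is Wishart with covariance $\Psi^B$ and $\vartheta_BN$ degrees of freedom, where $1/2\le\vartheta_B\le1$.

Call a pair $j,k\notin B$, possibly with $j=k$, *violating at $B$* if

$$|W^B_{jk}-\vartheta_B\Psi^B_{jk}|>\tfrac\eta2\sqrt{D_jD_k}.$$

For $C_1$ large, Bernstein's inequality bounds the conditional probability of this event by $p^{-30}$.

Suppose $B\supset S$ has no violating pair. Since $\Psi\succeq D$, we have $\Psi^B\succeq D_{B^c}$, where $D_{B^c}$ is $D$ with its entries on $B$ set to zero. The columns of $X_S$ lie in the span of $F$ and $R_B$. Consequently, on $S^c$,

$$G^S+(\vartheta_B\Psi^B-W^B)\succeq\vartheta_B\Psi^B\succeq\tfrac12D_{B^c}.$$

The matrix in parentheses vanishes on the rows in $B$. Hence the vector equal to $D_j/2$ off $B$ and to zero on $B\setminus S$ belongs to $\mathcal D(S)$. With high probability $B=\emptyset$ has no violating pair, which gives the first claim.

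Now let $|S\triangle\mathcal A|=\ell$. Start from $B=S$ and add violating pairs one at a time for as long as possible. Consider a prescribed sequence of $\ell+1$ pairs. Each violation is determined by the columns included up to and including that step. Its conditional probability given the earlier columns is at most $p^{-30}$. Thus all pairs in the sequence are violating with probability at most $p^{-30(\ell+1)}$.

There are at most $p^\ell$ sets $S$ and $p^{2\ell+2}$ sequences. Summing over $\ell$, with high probability the process stops within $\ell$ steps for every $S$. Take $J=B\setminus S$. The resulting feasible vector is at most $\bar d$ by the first claim. $\square$

For small eigenvalues, we use a variational form of the leverage-reducing reweighting of Cohen et al. [19].

**Lemma 5.** *Under the assumptions of Theorem 2(ii), with high probability $S=\emptyset$ satisfies the hypothesis of Lemma 3(b) for some $J$ with $|J|\le2r/\eta$.*

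*Proof.* By C1′, $D^{1/2}\Psi^{-1}D^{1/2}\preceq I+VV^\top$ for some $p\times r$ matrix $V$. Over $\Theta=\mathrm{diag}(\theta_j)$ with $0<\theta_j\le1$, maximize

$$\sum_j\log\theta_j-\frac2\eta\log\det(I+V^\top\Theta V).$$

The maximum is attained because the second term is nonpositive. At a maximizer, put

$$\Pi=\Theta^{1/2}V(I+V^\top\Theta V)^{-1}V^\top\Theta^{1/2}.$$

Differentiation gives $\Pi_{jj}\le\eta/2$, with equality on $J=\{j:\theta_j<1\}$. Since $0\preceq\Pi\preceq I$ and $\mathrm{tr}\,\Pi\le r$, we get $|J|\le2r/\eta$ and $|\Pi_{jk}|\le\eta/2$.

Let $D^*=\Theta D$. Then

$$(D^*)^{1/2}\Psi^{-1}(D^*)^{1/2}\preceq I+\Theta^{1/2}VV^\top\Theta^{1/2}=(I-\Pi)^{-1},$$

so $\Psi\succeq\Psi_1:=(D^*)^{1/2}(I-\Pi)(D^*)^{1/2}$.

Split $R$ into independent parts with row covariances $\Psi_1$ and $\Psi-\Psi_1$. Move into $F$ the conditional expectation of the second part given its columns in $J$. This gives $X=F'+R'$ with independent terms and $\mathrm{rank}\,F'\le2r+|J|\le N/2$. The row covariance $\Psi'$ of $R'$ satisfies $\Psi'\succeq\Psi_1$ and $\Psi'_{jj}\le\alpha D_j^*$ for every $j$.

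Project out $F'$ and apply Bernstein's inequality. With high probability,

$$G^\emptyset\succeq\tfrac12\Psi_1-\Xi',\qquad|\Xi'_{jk}|\le C\delta\sqrt{D^*_jD^*_k}\le\tfrac\eta4\sqrt{D^*_jD^*_k}.$$

Taking $\Xi=\Xi'+\frac12(D^*)^{1/2}\Pi(D^*)^{1/2}$ shows that $(D_j^*/2)_j\in\mathcal D(\emptyset)$. This vector is at most $\bar d$ by definition, and it equals $D_j/2$ outside $J$. $\square$

**Lemma 6.** *Consider either of the following cases.*

*(i) C1 holds, $\eta=C_1\delta$, $|S\triangle\mathcal A|\le s+13r$, and $m=|S\triangle\mathcal A|+r$.*

*(ii) The assumptions of Theorem 2(ii) hold, $S=\emptyset$, and $m=r(s+r)$.*

*With high probability, simultaneously for all such $S$, every solution $b$ of (2.5) with weights $w=w^S$ satisfies*

$$\|b-b^\circ\|_\Sigma\le C\sigma\delta\sqrt m,\qquad\|w(b-b^\circ)\|_1\le C\sigma\delta m,\qquad\sigma/6\le|y-Xb|\le3\sigma.$$

*Proof.* Put $U=U(S)$. Lemmas 3–5 give $|U\setminus\mathcal A|\le Cm$, and $\delta^2m$ is as small as needed. For any $v$, write $P=\|wv_{\mathcal A^c}\|_1$ and $Q=\|wv_{\mathcal A}\|_1$. Lemma 2(b), applied to $U\cup\mathcal A$, gives

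$$\|v\|_\Sigma\le C|Xv|+C\delta P. \tag{A.2}$$

We claim that, for a constant $K\ge1$ not depending on $C_2$,

$$Q\le K\sqrt m\,|Xv|+P/12,\qquad|\langle e^\circ,Xv\rangle|\le K\sigma^\circ\delta\big(\sqrt m\,|Xv|+P\big). \tag{A.3}$$

In case (i), $\|D^{1/2}v\|_2\le\|v\|_\Sigma$, and only $\mathcal A\setminus S$ contributes to $Q$. Outside $H$ use $w_j^2\le\bar d_j\le8\alpha D_j$, and on $H$ use (2.3). Together with (A.2), this gives

$$Q\le\sqrt{8\alpha m}\,\|v\|_\Sigma+2\sqrt r\,\big\{|Xv|+\sqrt\eta\,(P+Q)\big\}\le C\sqrt m\,|Xv|+(P+Q)/13.$$

The last step uses that $\delta\sqrt m$ and $r\eta$ are small. Rearranging proves the first inequality of (A.3). The second follows from Lemma 2(d) for the empty set, because

$$\|D^{1/2}v_{\mathcal A^c}\|_1\le CP+\sqrt{|U\setminus\mathcal A|}\,\|v\|_\Sigma\le CP+C\sqrt m\,|Xv|.$$

In case (ii), (2.3) and $\sqrt{s\eta}\le1/13$ give $Q\le\sqrt s\,|Xv|+(P+Q)/13$. The set $U$ is determined by $X$, so Lemma 2(d) applies to it directly. This proves (A.3) in both cases.

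Choose $C_2\ge8K$. Let $v=\theta(b-b^\circ)$, where $\theta$ is the largest number in $(0,1]$ with $|Xv|\le\sigma^\circ/2$. By convexity, the objective at $b^\circ+v$ is at most its value at $b^\circ$. Hence

$$|e^\circ-Xv|-\sigma^\circ\le\lambda(Q-P).$$

Multiplying by $|e^\circ-Xv|+\sigma^\circ\in[\sigma^\circ,3\sigma^\circ]$ gives

$$|Xv|^2-2\langle e^\circ,Xv\rangle\le\lambda\sigma^\circ(3Q-P).$$

By (A.3),

$$|Xv|^2+\tfrac12\lambda\sigma^\circ P\le4K\lambda\sigma^\circ\sqrt m\,|Xv|.$$

Thus $|Xv|\le4K\lambda\sigma^\circ\sqrt m<\sigma^\circ/2$, which forces $\theta=1$. It also follows that $P\le C\sigma\delta m$. The conclusions now follow from (A.2), (A.3) and Lemma 2(c). $\square$

**Proof of Theorem 1.** Condition C1 gives $D^{1/2}\Omega D^{1/2}\succeq(I-\Pi)/\alpha$ for a projection $\Pi$ of rank at most $r$. Hence

$$H'=\{k:D_k\Omega_{kk}<1/(2\alpha)\}$$

has at most $2r$ elements. By (A.1),

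$$D_k\beta_k^2\ge\kappa^2\sigma^2/(2\alpha),\qquad k\in\mathcal A\setminus H'. \tag{A.4}$$

In Model I, $\sum_kD_k\beta_k^2\le\|\beta\|_\Sigma^2=\sigma^4\Delta^2\le\sigma^2$. Thus $s\le2r+2\alpha\kappa^{-2}$, and the term $s$ in (2.8) is redundant after enlarging $C_0$. We proceed under (2.8).

*The anchors.* By Lemmas 1 and 2(c) and (A.1), $|b_k^\circ|\ge|\beta_k|/4$ for all $k\in\mathcal A$. Suppose that $\ell_i=|S_i\triangle\mathcal A|\le s+13r$, and put $v=b^{(i)}-b^\circ$. For $k\in\mathcal A\setminus H'$, Lemmas 4 and 6 and (A.4) give

$$\bar d_k^{1/2}|b^\circ_k|\ge\frac{\kappa\sigma}{8\sqrt\alpha}\ge2\tau\hat\sigma_i.$$

Consequently, every $j\in S_{i+1}\triangle\mathcal A$ outside $H\cup H'$ satisfies

$$8\alpha D_jv_j^2\ge\bar d_jv_j^2\ge\tau^2\hat\sigma_i^2\ge\tau^2\sigma^2/36.$$

Lemma 6 also gives $\sum_jD_jv_j^2\le C\sigma^2\delta^2(\ell_i+r)$, with $C$ independent of $C_3$. For $C_3$ large, we obtain

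$$\ell_{i+1}\le6r+(\ell_i+r)/2.$$

Since $\ell_0=s$, induction yields $\ell_i\le13r+2^{-i}s$. In particular, $\ell_T,\ell_{T+1}\le14r$. Apply Lemma 6 at the last iteration to get

$$
\|\tilde w\beta\|_1\le4\sum_{j\in\mathcal A\setminus S_{T+1}}\Big\{\bar d_j^{1/2}|b^{(T)}_j|+w_j^{S_T}|b^{(T)}_j-b_j^\circ|\Big\}\le C\sigma\delta r. \tag{A.5}
$$

Moreover, $\tilde U=U(S_T)\cup S_{T+1}$ has at most $s+Cr$ elements, and $\tilde w_j^2\ge D_j/(64\alpha)$ outside $\tilde U$.

*The projections.* Condition on the first half, and let $X,y$ now denote the second. Fix $k$. Write the $k$th column of $X_0$ as $h+\zeta$. Here $h$ is a linear function of the other columns, and $\zeta\sim N(0,I_N/\Omega_{kk})$ is independent of them and of $M$.

By interlacing, $D^{-1/2}\Sigma D^{-1/2}$ with row and column $k$ removed has at most $r$ eigenvalues above $\alpha$. Let $\mathcal V$ be spanned by the corresponding principal component score vectors of $X_0D^{-1/2}$ without column $k$, together with $h$, the columns of $M$, and $x_j$ for $j\in\tilde U\setminus\{k\}$. This space is independent of $\zeta$ and has dimension at most $N/2$. Each $x_j$, $j\ne k$, differs from an element of $\mathcal V$ by a vector with independent centered normal entries of variance at most $\alpha D_j$.

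Let $u$ be the projection of $\zeta$ on $\mathcal V^\perp$, normalized so that $|u|=1$. Given $M$ and the other columns, $u$ is uniform on the unit sphere of $\mathcal V^\perp$. It is orthogonal to $x_j$ for $j\in\tilde U\setminus\{k\}$. By (F1) and Bernstein's inequality, with high probability for all $k$,

$$\langle u,x_k\rangle=\langle u,\zeta\rangle\ge\frac1{2\sqrt{\Omega_{kk}}},\qquad|\langle u,x_j\rangle|\le C\delta\sqrt{D_j}\quad(j\ne k).$$

For $C_4$ large, the projection of $u$ on the column space of $X$ is therefore feasible in (2.6). Hence $\langle Xq_k,x_k\rangle\ge1/(2\sqrt{\Omega_{kk}})$.

*The scores.* By Lemma 1,

$$\hat\omega_k=a\beta_k\langle Xq_k,x_k\rangle+a\sum_{j\ne k}\beta_j\langle Xq_k,x_j\rangle+\langle Xq_k,e\rangle.$$

By (A.5), the second term has absolute value at most $2C_4\delta\|\tilde w\beta\|_1\le C\sigma\delta^2r\le\sigma\delta$. The vector $q_k$ is determined by $X$ and the first half, so (F1) bounds the third term by $C\sigma\delta$ for all $k$. With (A.1), we conclude that

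$$\max_{k\notin\mathcal A}|\hat\omega_k|\le C'\sigma\delta,\qquad\min_{k\in\mathcal A}|\hat\omega_k|\ge\kappa\sigma/4-C'\sigma\delta.$$

Recall that $\sigma/6\le\hat\sigma_T\le3\sigma$. Choose $C_5>6C'$, and then $C_0$ so large that $\kappa/4\ge(C'+3C_5)\delta$. Then $\hat{\mathcal A}=\mathcal A$. $\square$

**Proof of Theorem 2.** Apply Lemma 6 with $S=\emptyset$, so that $m=s+r$ in part (i) and $m=r(s+r)$ in part (ii). Add the bound on $\|b^\circ-\beta\|_\Sigma$ from Lemma 2(c). $\square$

**Proof of Theorem 3.** (i) Let $P_k$ be the law of the sample when $\Sigma=I$ and the class means are $\pm\Delta/2$ in coordinate $k$ and zero elsewhere. Take $\Delta^2/4=\kappa^2/(1-\kappa^2)$, so that C2 holds. Let $P_0$ have both means equal to zero.

Under $P_0$, some feature $k$ is retained with probability at most $d_n/p$. Under $P_k$, it is retained with probability at least $1/2$. The data processing inequality gives

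$$\frac{n\kappa^2}{2(1-\kappa^2)}=\mathrm{KL}(P_k,P_0)\ge\frac12\log\frac p{d_n}-\log2,$$

which is the claim.

(ii) We adapt the regression reduction of [10, 11] to LDA. For each coordinate $j$, let $z\in\mathbb R^n$ contain its first $n$ observations, and put $\vartheta=\|z\|_2/\sqrt n$. Draw a vector $t$ of independent uniform signs. Apply to the other $p$ columns an orthogonal map, depending only on $(z,t)$, that takes $z$ to $\vartheta t$. Run the rule on these columns with labels $t$. On the remaining $n$ observations, regress coordinate $j$ on the retained features without an intercept. Reject the null if the fraction of the sum of squares explained exceeds $1/8$ for some $j$.

Under the null, each fraction is conditionally zero or a $\mathrm{Beta}(d/2,(n-d)/2)$ variable with $d\le n/20$. The rejection probability is at most $(p+1)e^{-cn}$.

Under the alternative, take $j$ with $\xi_j\ne0$, and let $\xi'$ be $\xi$ without coordinate $j$. Given $z$, the constructed sample follows Model I with

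$$\Sigma=(I+\xi'\xi'^\top)^{-1}=I-\xi'\xi'^\top/k$$

and class means $\pm\vartheta\Sigma\xi'$. Its active set is the support of $\xi'$.

Condition C1 holds with $\alpha=1$ and $r=k-2$, by taking $D_l=1/k$ on this support and $D_l=1$ elsewhere. Condition C1′ holds with $D=I$ and $\alpha=r=1$. Every active feature has squared partial correlation

$$\frac{\vartheta^2}{2\{1+\vartheta^2(k-1)/k\}}.$$

Coordinate $j$ has variance $k/(k+1)\ge3/4$. Thus $\vartheta^2\ge1/2$, and hence C2 holds with $\kappa=1/3$, except with probability $e^{-cn}$.

The rule then retains the active set with probability at least $1-\epsilon$. The residual variance of coordinate $j$ given this set is $1/2$, so the population fraction explained is at least $1/3$. The sample fraction exceeds $1/8$ except with probability $Ce^{-cn}$. $\square$

In the last construction, $\Omega_{ll}\le2$ for all $l$, and $|\beta_l|\ge\sqrt2\sigma/3$ on $\mathcal A$. Any estimator with $\|\hat\beta-\beta\|_\Sigma<\sigma/6$ therefore identifies $\mathcal A$ by its $s$ largest absolute coordinates. This justifies the statement on estimation in Remark 2.

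## References

1. J. Fan, J. Lv, Sure independence screening for ultrahigh dimensional feature space, *J. R. Stat. Soc. Ser. B,* **70** (2008), 849–911.
2. J. Fan, Y. Fan, High dimensional classification using features annealed independence rules, *Ann. Stat.,* **36** (2008), 2605–2637.
3. Q. Mai, H. Zou, The Kolmogorov filter for variable screening in high-dimensional binary classification, *Biometrika,* **100** (2013), 229–234.
4. E. Barut, J. Fan, A. Verhasselt, Conditional sure independence screening, *J. Am. Stat. Assoc.,* **111** (2016), 1266–1277.
5. P. Lai, M. Wang, F. Song, Y. Zhou, Feature screening for ultrahigh-dimensional binary classification via linear projection, *AIMS Math.,* **8** (2023), 14270–14287.
6. M. Kolar, H. Liu, Optimal feature selection in high-dimensional discriminant analysis, *IEEE Trans. Inf. Theory,* **61** (2015), 1063–1083.
7. T. Cai, L. Zhang, High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data, *J. R. Stat. Soc. Ser. B,* **81** (2019), 675–705.
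8. H. Wang, Factor profiled sure independence screening, *Biometrika,* **99** (2012), 15–28.
9. J. Fan, Y. Ke, K. Wang, Factor-adjusted regularized model selection, *J. Econometrics,* **216** (2020), 71–85.
10. J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps, *Conference on Learning Theory,* 2024. arXiv:2402.15409.
11. R. Buhai, J. Ding, S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, *Conference on Learning Theory,* 2024.
12. K. Li, N. Duan, Regression analysis under link violation, *Ann. Stat.,* **17** (1989), 1009–1052.
13. A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet, A direct formulation for sparse PCA using semidefinite programming, *SIAM Rev.,* **49** (2007), 434–448.
14. A. Belloni, V. Chernozhukov, L. Wang, Square-root lasso: Pivotal recovery of sparse signals via conic programming, *Biometrika,* **98** (2011), 791–806.
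15. T. Zhang, Multi-stage convex relaxation for feature selection, *Bernoulli,* **19** (2013), 2277–2293.
16. C. Zhang, S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, *J. R. Stat. Soc. Ser. B,* **76** (2014), 217–242.
17. A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, *J. Mach. Learn. Res.,* **15** (2014), 2869–2909.
18. R. Vershynin, *High-dimensional probability,* Cambridge University Press, 2018.
19. M. Cohen, Y. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, *Innovations in Theoretical Computer Science,* 2015, 181–190.
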